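# Chain Logic over Weak Tree Iterations: A Short Decidability Proof without Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal M$ be a relational structure and $\mathcal L$ a logic that is effectively closed under the first-order operations. Spelten, Thomas and Winter proved that if the $\mathcal L$-theory of $\mathcal M$ is decidable, then so is the chain theory of the weak tree iteration of $\mathcal M$, with the equal level relation and with $\mathcal L$ on siblings. We give a short proof whose only outside ingredient is Ramsey's theorem for pairs. A sentence is put into prenex form, and each quantifier is replaced by the same quantifier over a computable finite set. No automata occur, and neither Büchi's theorem nor a composition theorem is assumed.

## 1 Introduction

By Rabin's theorem [8], monadic second-order logic (MSO) is decidable over the binary tree. Decidability is lost when one adds the relation $E$ of lying on the same level. Thomas [12] found that it is regained if set variables range only over *chains*, the subsets of paths.

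We consider trees whose directions are the elements of an arbitrary relational structure $\mathcal M$. In the *weak* (or Shelah–Stupp) iteration $\mathcal M^{\#}$, the sons of each node form a copy of $\mathcal M$. Chain logic over iterations was studied by Kuske and Lohrey [6]. Bès [1] showed that the chain theory of the expansion $\mathcal M^{\#}_E$ by $E$ reduces to the first-order theory of $\mathcal M$. Spelten, Thomas and Winter [11, Theorem 12] allowed, in addition, formulas of a logic $\mathcal L$ to be evaluated among the sons of a node. For $\mathcal L$ effectively closed under the first-order operations, they proved that the resulting theory is decidable whenever the $\mathcal L$-theory of $\mathcal M$ is. The purpose of this paper is a simpler proof of their theorem.

The proof in [11] rebuilds automata theory with formulas as transition labels. It needs determinization on finite words, closure under concatenation and $\omega$-powers, an emptiness test, and Büchi complementation by Ramsey's theorem. Chain logic is then translated into an intermediate logic, and this logic into automata. One can also deduce the theorem from that of Bès, by adding finitely many $\mathcal L$-definable relations to $\mathcal M$, or from the theorems of Feferman–Vaught [4] and Büchi [3] together. These deductions leave the work to the quoted results.

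Our method is direct. After nodes and chains are coded by $\omega$-words, a quantifier-free formula depends only on the order in which finitely many "colors" first appear. Passing to a power set once for each quantifier, we assign *types* to finite words. The type $\tau$ of a single position, with no variable yet assigned, contains all we need to know about $\mathcal M$. One back-and-forth lemma then shows that choosing an $\omega$-word amounts to choosing a pair of types. It treats $\exists$ and $\forall$ alike, so there is nothing to complement. Each pair is chosen inside the preceding one and is automatically realized, so there is no emptiness test.

The ingredients have well-known sources. The coding of chains is essentially that of [12, 11]. Types as iterated sets go back to Fraïssé and Hintikka, the coordinatewise choice of witnesses to Mostowski and Feferman–Vaught [4], and the use of Ramsey's theorem to Büchi [3]. Shelah [10, Theorem 3.4] combined types with Ramsey's theorem to decide MSO over $(\mathbb N,<)$ without automata (see also [13]). His proof computes the theories of infinite sums by a composition theorem, a step we do not need. Linked pairs and power semigroups are standard in the algebraic theory of $\omega$-languages [7, 2]. In particular, our Lemma 3 is a back-and-forth form of the power set argument for projections, given for finite alphabets by Fleischer and Kufleitner [5, Proposition 16]. Our contribution is to show that this one argument, applied directly over the infinite alphabet, proves the whole theorem.

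Section 2 fixes the logic and the coding. Section 3 introduces types, and Section 4 completes the proof. Section 5 is a supplement on a more liberal syntax for the standard examples of $\mathcal L$.

## 2 Terminology

Let $\mathcal M=(M,R_1,\dots,R_k)$ be a relational structure with $M\neq\emptyset$. We assume that $\mathcal L$ contains the atomic formulas, including equality, and is effectively closed under Boolean connectives, substitution of variables, and first-order quantification. These properties are also used in [11]. We do not need the two designated elements of $\mathcal M$ assumed there.

The *nodes* of the tree are the words in $M^*$. We write $\preceq$ for the prefix order, $S(u,v)$ if $v\in uM$, and $E(u,v)$ if $|u|=|v|$. A *chain* is a set of finite prefixes of one $\omega$-word over $M$. For an $\mathcal L$-formula $\gamma(y_1,\dots,y_\ell)$ put
$$\gamma^*=\{(zm_1,\dots,zm_\ell)\mid z\in M^*,\ \mathcal M\models\gamma[m_1,\dots,m_\ell]\}.$$
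Then $\mathcal M^{\#}_E=(M^*,\preceq,S,R_1^*,\dots,R_k^*,E)$. *Chain logic with $\mathcal L$ on siblings* has Boolean connectives, quantifiers over nodes $x,y,\dots$ and over chains $X,Y,\dots$, and the atoms
$$x\in X,\qquad x=y,\qquad x\preceq y,\qquad S(x,y),\qquad E(x,y),\qquad \gamma^*(x_1,\dots,x_\ell).$$
This is the logic treated in [11, Section 4], where nodes are written as singleton chains.

We use **Ramsey's theorem** [9] in the following form. If the two-element subsets of an infinite set are labeled with finitely many labels, then there is an infinite subset whose two-element subsets all have the same label.

**Coding.** Let $\Sigma=M\times\{0,1\}$. A *track* is a word $\alpha=(m_0,b_0)(m_1,b_1)\cdots\in\Sigma^\omega$. Position $p$ is *marked* if $b_p=1$. Let $p_\alpha$ be the first marked position, or $0$ if there is none. The track $\alpha$ codes
$$\text{the chain }\{m_0\cdots m_{p-1}\mid p\text{ is marked}\}\qquad\text{and the node } m_0\cdots m_{p_\alpha-1}.$$
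Every chain and every node has a code, so we may let all variables range over tracks.

For tracks $z,x_1,\dots,x_\ell$, let the auxiliary atom $\gamma_z(x_1,\dots,x_\ell)$ say that the $M$-entries of $x_1,\dots,x_\ell$ at position $p_z$ satisfy $\gamma$. Then
$$\gamma^*(x_1,\dots,x_\ell)\iff\exists z\,\Big(\bigwedge_j S(z,x_j)\wedge\gamma_z(x_1,\dots,x_\ell)\Big).$$
Moreover, $S$ and equality of nodes are first-order definable from $\preceq$. Hence every sentence can be rewritten effectively as
$$Q_1\alpha_1\cdots Q_n\alpha_n\ \psi, \tag{1}$$
where each $Q_i\in\{\exists,\forall\}$ ranges over $\Sigma^\omega$, and $\psi$ is a Boolean combination of atoms $x\in X$, $x\preceq y$, $E(x,y)$ and $\gamma_z(\bar x)$.

We regard $i$ tracks as one word over the alphabet $\Sigma^i$, whose letters we call *columns*. If $u$ is a word over $\Sigma^i$ and $v$ is a word over $\Sigma$ of the same length, then $\langle u,v\rangle$ is the word over $\Sigma^{i+1}$ obtained by adding $v$ as the last component. The alphabet $\Sigma^0$ has just one letter, written $\bullet$.

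## 3 Types of Words

Fix a sentence of the form (1).

### 3.1 Colors and types

The *color* of a column $((m_1,b_1),\dots,(m_n,b_n))$ is the tuple of outcomes of the following finitely many tests:

- $b_j=1$ and $m_j=m_{j'}$, for all $j,j'\le n$;
- $\mathcal M\models\gamma[m_{j_1},\dots,m_{j_\ell}]$, for each atom $\gamma_z(\alpha_{j_1},\dots,\alpha_{j_\ell})$ of $\psi$.

For a nonempty finite or infinite word $w$ over $\Sigma^n$, let $h_n(w)$ list the colors of its columns in order of first appearance. This is an element of the finite set $T_n$ of nonempty repetition-free lists of outcome tuples.

**Lemma 1.** *From $\psi$ one can compute a set $F\subseteq T_n$ such that $w\in(\Sigma^n)^\omega$ satisfies $\psi$ iff $h_n(w)\in F$.*

*Proof.* Let $d_{xy}$ be the first position where the $M$-entries of the tracks $x$ and $y$ differ, or $\infty$ if there is none. Then
$$
\begin{aligned}
x\in X&\iff p_x\le d_{xX}\text{ and }X\text{ is marked at }p_x,\\
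x\preceq y&\iff p_x\le d_{xy}\text{ and }p_x\le p_y,\\
E(x,y)&\iff p_x=p_y,\\
\gamma_z(\bar x)&\iff\text{the test for this atom succeeds at }p_z.
\end{aligned}
$$
Each $p_x$, and each finite $d_{xy}$, is either $0$ or the first position where a certain test has a certain outcome. Its color therefore appears there for the first time, and we can locate that color in the list $h_n(w)$. The list also shows whether $d_{xy}=\infty$. So it gives the colors and the relative order of all these positions, which decides the four conditions. ∎

We make $T_n$ a semigroup: to multiply two lists, concatenate them and keep only the first occurrence of each color. For $i=n-1,\dots,0$, let $T_i$ be the power set of $T_{i+1}$, with the associative product $st=\{s't'\mid s'\in s,\ t'\in t\}$. Define the *type* of $u\in(\Sigma^i)^+$ by
$$h_i(u)=\{h_{i+1}(\langle u,v\rangle)\mid v\in\Sigma^+,\ |v|=|u|\}\in T_i.$$
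For all $i\le n$ and $u,u'\in(\Sigma^i)^+$ we have
$$h_i(uu')=h_i(u)\,h_i(u'). \tag{2}$$
This is clear for $i=n$. It passes from $i+1$ to $i$ because choosing a word of length $|uu'|$ means choosing two words of lengths $|u|$ and $|u'|$ independently.

The finite semigroups $T_i$ are computable from (1) alone. The algorithm consults $\mathcal M$ only in the next lemma.

**Lemma 2.** *If the $\mathcal L$-theory of $\mathcal M$ is decidable, then $\tau=h_0(\bullet)$ is computable from (1).*

*Proof.* For $\bar b\in\{0,1\}^i$ and $s\in T_i$ we construct an $\mathcal L$-formula $\chi_{\bar b,s}(y_1,\dots,y_i)$ saying that $h_i$ maps the single column $((y_1,b_1),\dots,(y_i,b_i))$ to $s$. For $i=n$, this is a Boolean combination of the tests with the bits $\bar b$ filled in; it is *false* if $s$ has more than one entry. For $i<n$ take
$$\chi_{\bar b,s}=\bigwedge_{t\in s}\eta_t\ \wedge\bigwedge_{t\in T_{i+1}\setminus s}\neg\eta_t,\qquad\text{where }\eta_t=\exists y_{i+1}\,(\chi_{\bar b0,t}\vee\chi_{\bar b1,t}).$$
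For $i=0$ we obtain finitely many sentences. Exactly one of them is true in $\mathcal M$, and its index is $\tau$. ∎

### 3.2 Adding a track

A pair $\pi=(s,e)\in T_i\times T_i$ is *linked* if $se=s$ and $ee=e$. A linked pair *fits* $w\in(\Sigma^i)^\omega$ if $w$ can be cut into nonempty finite blocks $u_0u_1u_2\cdots$ with
$$h_i(u_0)=s,\qquad h_i(u_j)=e\quad\text{for all }j\ge1.$$
If $i<n$, then $s$ and $e$ are subsets of $T_{i+1}$, and we let $\operatorname{Ext}(\pi)$ be the set of linked pairs in $s\times e$.

**Lemma 3.** *Let $i<n$, and let $\pi$ fit $w\in(\Sigma^i)^\omega$.*

(a) *Every $\pi'\in\operatorname{Ext}(\pi)$ fits $\langle w,\alpha\rangle$ for some track $\alpha$.*

(b) *For every track $\alpha$, some $\pi'\in\operatorname{Ext}(\pi)$ fits $\langle w,\alpha\rangle$.*

*Proof.* Let $\pi=(s,e)$ and $w=u_0u_1\cdots$ be as above.

(a) Let $\pi'=(t,f)$. Then $t\in h_i(u_0)$, and $f\in h_i(u_j)$ for $j\ge1$. By the definition of $h_i$, there are words $v_j$ with $h_{i+1}(\langle u_0,v_0\rangle)=t$ and $h_{i+1}(\langle u_j,v_j\rangle)=f$ for $j\ge1$. Take $\alpha=v_0v_1\cdots$.

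(b) Write $\alpha=v_0v_1\cdots$ with $|v_j|=|u_j|$, and put $t_j=h_{i+1}(\langle u_j,v_j\rangle)$. Thus $t_0\in s$, and $t_j\in e$ for $j\ge1$. For $1\le j<j'$, label $\{j,j'\}$ with
$$(t_0\cdots t_{j-1},\ \ t_j\cdots t_{j'-1}).$$
This label lies in $s\times e$, because $se=s$ and $ee=e$. By Ramsey's theorem there are $j_1<j_2<\cdots$ such that all pairs among them have the same label $(t,f)$. Comparing the pairs among $j_1,j_2,j_3$ gives $tf=t$ and $ff=f$, so $(t,f)\in\operatorname{Ext}(\pi)$. Now cut $\langle w,\alpha\rangle$ just before the blocks numbered $j_1,j_2,\dots$. By (2), the pieces have types $t,f,f,\dots$. ∎

## 4 Decidability for Weak Tree Iterations

For $w\in(\Sigma^i)^\omega$, let $\varphi_i(w)$ be the statement $Q_{i+1}\alpha_{i+1}\cdots Q_n\alpha_n\,\psi$, with the first $i$ tracks given by $w$. For a linked pair $\pi_i$ over $T_i$, let $\Phi_i(\pi_i)$ be its finite counterpart
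$$Q_{i+1}\,\pi_{i+1}\in\operatorname{Ext}(\pi_i)\ \cdots\ Q_n\,\pi_n\in\operatorname{Ext}(\pi_{n-1}):\quad \pi_n\in F\times T_n .$$

**Lemma 4.** *If $\pi$ fits $w\in(\Sigma^i)^\omega$, then $\varphi_i(w)$ holds iff $\Phi_i(\pi)$ holds.*

*Proof.* We use downward induction on $i$. Let $i=n$ and $\pi=(s,e)$. The blocks $u_1,u_2,\dots$ of $w$ all contain the same colors, so $h_n(w)=h_n(u_0u_1)=se=s$. Now apply Lemma 1.

Let $i<n$. By Lemma 3 and the induction hypothesis, the truth values taken by $\varphi_{i+1}(\langle w,\alpha\rangle)$ for $\alpha\in\Sigma^\omega$ are exactly those taken by $\Phi_{i+1}(\pi')$ for $\pi'\in\operatorname{Ext}(\pi)$. So the quantifier $Q_{i+1}$ gives the same result on both sides. ∎

**Theorem 5** (Spelten, Thomas, Winter)**.** *Let $\mathcal M$ and $\mathcal L$ be as in Section 2, and suppose that $\mathcal M$ has a decidable $\mathcal L$-theory. Then one can decide whether a sentence of chain logic with $\mathcal L$ on siblings holds in $\mathcal M^{\#}_E$.*

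*Proof.* Bring the sentence into the form (1), and compute $\tau$ by Lemma 2. Since $T_0$ is finite, we can find $r\ge1$ with $\tau^r\tau^r=\tau^r$. The linked pair $\pi_0=(\tau^r,\tau^r)$ fits $\bullet^\omega$: cut this word into blocks of length $r$ and use (2). The sentence is $\varphi_0(\bullet^\omega)$, so by Lemma 4 it is true iff $\Phi_0(\pi_0)$ holds. This is a finite check. ∎

**Remark 6.** In [1], the relations of $\mathcal M$ are applied to the last letters of arbitrary nodes on a common level. The proof covers this variant too, for all $\mathcal L$-formulas $\gamma$. In the formula for $\gamma^*$, replace $S(z,x_j)$ by $\exists z'(E(z,z')\wedge S(z',x_j))$.

## 5 Nested Quantification over Siblings

So far, as in the proof in [11], formulas of $\mathcal L$ have entered as atoms. For concrete logics one may also allow a quantifier of $\mathcal L$, restricted to the sons of a node $z$, in front of an arbitrary formula about the tree. We call this the *nested* syntax. The proof of Theorem 5 does not depend on this section.

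**Proposition 7.** *Let $\mathcal L$ be MSO, weak MSO, or first-order logic extended by an effectively given family of Lindström quantifiers, such as counting or transitive closure quantifiers. If the $\mathcal L$-theory of $\mathcal M$ is decidable, then truth in $\mathcal M^{\#}_E$ is decidable for the nested syntax.*

*Proof.* *Set quantifiers.* Let $\mathcal A$ consist of all subsets of $M$, or of the finite ones for weak MSO, and use $\Sigma=M\times\{0,1\}\times\mathcal A$. Rename bound variables apart. A variable $Y$ for a set of sons of $z$ becomes a track. It codes $zA$, where $A$ is its third entry at position $p_z$.

The atom $x\in Y$ then says that $S(z,x)$ holds and that, at position $p_z$, the $M$-entry of $x$ belongs to the third entry of $Y$. The latter condition is treated like an atom $\gamma_z$, with one more test in the colors. In Lemma 2, each $y_j$ is accompanied by a set variable, which is quantified together with it. Nothing else changes.

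*Lindström quantifiers.* We eliminate these from the inside out. Consider a subformula $\mathsf Q\bar y\,\theta$, with $\bar y=(y_1,\dots,y_\ell)$ restricted to the sons of $z$, and with $\theta(z,\bar V,\bar y)$ in the syntax of Section 2. We claim that one can compute a finite set $\Delta$ of $\mathcal L$-formulas such that, for all values of $z$ and $\bar V$, the relation
$$\{\bar m\in M^\ell\mid\theta(z,\bar V,zm_1,\dots,zm_\ell)\} \tag{3}$$
is defined in $\mathcal M$, with parameters, by a member of $\Delta$.

Write $\theta$ in prenex form as $\varphi_i$, with $z,\bar V,\bar y$ as the first $i$ tracks. Starting from $\pi_0$, Lemma 3(b) gives every $w\in(\Sigma^i)^\omega$ a fitting pair. By (2), this pair also fits every word with the same sequence of column types. So by Lemma 4, that sequence determines the truth of $\theta$.

Fix tracks for $z$ and $\bar V$. Code $zm_j$ by copying the $M$-entries of the track $z$, writing $m_j$ at position $p_z$, and marking only $p_z+1$. Then only the column at $p_z$ depends on $\bar m$, and its bits $\bar b$ do not. Hence (3) is defined by a disjunction of formulas $\chi_{\bar b,s}$ with $s\in T_i$, the other $M$-entries of this column serving as parameters. Let $\Delta$ consist of all these disjunctions, for all $\bar b$. This proves the claim.

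With $\bar x$ and $\bar y$ ranging over the sons of $z$, the subformula is therefore equivalent to
$$\bigvee_{\delta\in\Delta}\exists\bar x\,\Big(\forall\bar y\,\big(\theta\leftrightarrow\delta^*(\bar x,\bar y)\big)\ \wedge\ (\mathsf Q\bar y\,\delta)^*(\bar x)\Big),$$
which is in the syntax of Section 2. If $\mathsf Q$ binds several formulas, use one $\delta$ and one parameter tuple for each. ∎

## 6 Conclusion

A sentence of chain logic over $\mathcal M^{\#}_E$ with $\mathcal L$ on siblings is decided by computing one type $\tau$ from the $\mathcal L$-theory of $\mathcal M$ and then evaluating the quantifier prefix over linked pairs. For a one-element structure $\mathcal M$, the tree is $(\mathbb N,\le)$ and every set is a chain, so Büchi's decidability theorem comes out as a special case.

The argument depends on each test inspecting a single column. The clone predicate of the strong iteration compares neighboring columns, and with this predicate the theorem fails [11, Theorem 13]. The procedure is nonelementary, as any procedure covering MSO over $(\mathbb N,\le)$ must be.
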